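# On the number of controls in the offline/online reconstruction of a dipole operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy reconstruction algorithm of Maday and Salomon uses $K$ complex measurements to identify a dipole operator with $K$ real unknowns, and it fixes the controls before any experiment is run. Counting equations suggests that half of these controls could be saved. We show that only a vanishing fraction can be saved if the controls have to work for every operator.

We consider a system with $N\ge3$ levels and non-degenerate transitions, an arbitrary real symmetric dipole operator (so that $K=N(N+1)/2$), and exact measurements of the transition amplitude between two different eigenstates. A set of controls that determines every operator, up to the ambiguities that no control can resolve, has at least $K-\frac32(N-1)$ elements. The same bound holds if one asks instead for a positive definite least-squares Hessian at every true operator with connected coupling graph, although $\lceil K/2\rceil$ controls suffice at any single such operator.

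Conversely, any $K$ controls have both properties almost surely after arbitrarily small Brownian perturbations. For global identification, $K$ is the exact threshold of this almost sure statement.

## 1. Introduction

The dipole operator of a quantum system can be identified by applying several laser fields and fitting a model to the measured responses. Each field requires its own experiment, so the number of fields is a basic measure of cost.

In the strategy of Maday and Salomon [12], a greedy reconstruction (GR) algorithm computes all fields in an offline phase, one for each of the $K$ unknown coefficients. In the online phase, one complex number is measured for each field and a least-squares problem is solved. The fields should be chosen so that every solution of this problem reproduces the response of the true system to all other fields.

Buchwald, Ciaramella and Salomon [3, Theorem 5.6] proved that the GR algorithm reaches this goal for observable linear systems. They also introduced an optimized (OGR) algorithm and observed that it can be stopped early. In the linear experiment of [3, Section 6.1], ten controls with ten outputs each determine one hundred unknowns. The corresponding gain for the Hamiltonian problem would be a reduction from $K$ to $\lceil K/2\rceil$ controls.

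The closest results for the Hamiltonian problem are of three kinds.

- Le Bris, Mirrahimi, Rabitz and Turinici [10] prove uniqueness theorems from population measurements, with no bound on the number of fields.
- Local results with one control per unknown are proved in [11] for population measurements, and in [4] for greedy controls in a class of nonlinear systems. They hold near a given operator, and global well-posedness is listed as an open direction in [11].
- Sontag's general theorem [14] shows that $2K+1$ generic experiments from an analytic family are as informative as the entire family. It is sharp for some systems.

For the problem of [12], we know of no previous lower bound beyond the count $\lceil K/2\rceil$.

The purpose of this paper is to determine the required number of controls to leading order. We work in the setting of the Hamiltonian test case of [3, 12], extended to $N\ge3$ levels. The transitions are non-degenerate, the initial and observed states are two different eigenstates, the data are exact, and the ansatz is the whole space of real symmetric matrices. For every final time, we prove that the smallest number $M$ of controls reaching the goal above, whatever the true operator is, satisfies

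$$K-\tfrac32(N-1)\;\le\; M\;\le\; K,\qquad K=\tfrac12N(N+1). \tag{1.1}$$

The same bounds hold for the number of controls that make the least-squares Hessian positive definite at every true operator with connected coupling graph. Thus no offline algorithm with either guarantee can save more than $O(\sqrt K)$ of the $K$ experiments.

The upper bound is attained almost surely by arbitrarily small random perturbations of any $K$ controls, for instance those computed by the GR algorithm. With $K-1$ perturbed controls, global identification fails with positive probability.

The lower bound comes from the signs of the eigenvectors, which the measurements cannot detect. The operators with connected coupling graph, taken modulo these signs, form a manifold of dimension $K$ that does not immerse in a Euclidean space of dimension much below $2K$. Topological obstructions to measurement schemes were introduced in quantum state tomography by Heinosaari, Mazzarella and Wolf [7] and developed in [9].

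Our obstruction is a dual Stiefel–Whitney class on a tower of real projective bundles. Such classes have been computed on related manifolds in [2, 5]. The main new step is a constant-term identity showing that the class arising here is non-zero for every $N$.

Section 2 collects the notation, and Section 3 formulates the problem. In Section 4 we prove that $K$ controls suffice. Section 5 contains the two lower bounds, and Section 6 our conclusions.

## 2. Notation

We write $\mathrm{Sym}(N)$ for the real symmetric $N\times N$ matrices, $\mathrm{Sym}_0(N)$ for those with zero trace, and $\|\cdot\|_F$ for the Frobenius norm. The canonical vectors are $e_1,\dots,e_N$. A *sign matrix* is a matrix $D=\operatorname{diag}(d_1,\dots,d_N)$ with $d_j=\pm1$.

The *graph* of $\mu\in\mathrm{Sym}(N)$ has vertices $1,\dots,N$ and an edge between $j\ne k$ whenever $\mu_{jk}\neq0$. We call $\mu$ *connected* if its graph is connected, and *linked* if the vertices $1$ and $2$ lie in the same component.

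We set $L^2:=L^2(0,T;\mathbb R)$ and $a(\epsilon):=\int_0^T\epsilon(t)\,dt$. All derivatives are real-linear maps, with $\mathbb C$ regarded as $\mathbb R^2$. Cohomology has coefficients in $\mathbb F_2$.

## 3. Hamiltonian reconstruction and offline designs

Fix any $T>0$. For $\mu\in\mathrm{Sym}(N)$ and $\epsilon\in L^2$, let $\psi_T(\mu,\epsilon)$ be the value at time $T$ of the solution to

$$i\dot\psi(t)=[H+\epsilon(t)\mu]\psi(t),\qquad \psi(0)=\psi_0. \tag{3.1}$$

The measured quantity is $\varphi(\mu,\epsilon):=\langle\psi_1,\psi_T(\mu,\epsilon)\rangle$. The following assumption is in force throughout.

**Assumption 3.1.** We have $N\geq3$, $H=\operatorname{diag}(E_1,\dots,E_N)$, $\psi_0=e_1$ and $\psi_1=e_2$. The $N(N-1)$ real numbers $E_j-E_k$, $j\ne k$, are pairwise distinct, and hence non-zero. The true operator $\mu^\star$ can be any element of $\mathrm{Sym}(N)$, and $K:=N(N+1)/2$.

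The energies are not ordered, so $\psi_0$ and $\psi_1$ can be any two different eigenstates. After relabelling, the test case $H=10^{-2}\operatorname{diag}(1,2,4)$ of [3, 12] satisfies the assumption.

A *design* is a tuple $(\epsilon^1,\dots,\epsilon^M)\in(L^2)^M$. Its measurement map is

$$F:\mathrm{Sym}(N)\to\mathbb C^M,\qquad F(\mu):=\big(\varphi(\mu,\epsilon^m)\big)_{m=1}^M .$$

The online phase solves

$$\min_{\mu\in\mathrm{Sym}(N)}\|F(\mu)-F(\mu^\star)\|_2^2 \tag{3.2}$$

as a substitute for

$$\min_{\mu\in\mathrm{Sym}(N)}\ \sup_{\epsilon\in L^2}|\varphi(\mu,\epsilon)-\varphi(\mu^\star,\epsilon)|^2 . \tag{3.3}$$

Two aims of the offline phase are described in [3, Section 3]: solutions to (3.2) should solve (3.3), and (3.2) should be locally strictly convex. Since the design is computed without knowledge of $\mu^\star$, we formalize them as follows.

**Definition 3.2 (Complete and regular designs).** A design is *complete* if, for every $\mu^\star$, every global solution to (3.2) solves (3.3). It is *regular* if, for every connected $\mu^\star$, the Hessian of (3.2) at $\mu^\star$ is positive definite.

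Both problems have minimum zero. Hence completeness means that $F(\mu)=F(\mu')$ implies $\varphi(\mu,\cdot)=\varphi(\mu',\cdot)$. The Hessian is the quadratic form $\nu\mapsto2\|F'(\mu^\star)\nu\|_2^2$, so regularity means that $F'(\mu)$ is injective at every connected $\mu$. The restriction to connected operators is unavoidable, because the solution to (3.1) stays supported in the component of the vertex $1$.

Sign matrices commute with $H$. Therefore, for every sign matrix $D$ and every $\tau\in\mathbb R$,

$$\varphi(D\mu D+\tau I,\epsilon)=d_1d_2\,e^{-i\tau a(\epsilon)}\varphi(\mu,\epsilon). \tag{3.4}$$

In particular, all measurements are invariant under conjugation by the group

$$G:=\{\text{sign matrices with } d_1=d_2=1\}.$$

We write $\mu\sim\mu'$ in either of two cases:

- neither matrix is linked;
- both are linked, the component $C$ containing $1$ and $2$ is the same for both, and $\mu'=D\mu D$ on $C\times C$ for some $D\in G$.

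Then $\mu\sim\mu'$ implies $\varphi(\mu,\cdot)=\varphi(\mu',\cdot)$. The converse is part of Corollary 4.6.

Finally, a *randomized design* has the form

$$\epsilon^m=\bar\epsilon^{\,m}+\sigma\beta^m,\qquad m=1,\dots,M, \tag{3.5}$$

where $\bar\epsilon^{\,m}\in L^2$ and $\sigma>0$ are arbitrary and fixed, and $\beta^1,\dots,\beta^M$ are independent standard Brownian motions. The perturbations are drawn offline and are known in the online phase.

We now address two questions.

1. Are there complete and regular designs with $K$ controls?
2. How many controls can be saved by choosing them well?

## 4. Reconstruction with $K$ controls

The argument is a dimension count in the spirit of [14]. To obtain $K$ in place of $2K+1$, we must show that each experiment imposes two real conditions, even where the derivative of the measurement is degenerate.

### 4.1. Randomized controls and their variations

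We call $\epsilon\in L^2$ *rough* if there is no non-trivial subinterval of $[0,T]$ on which it agrees almost everywhere with a function of bounded variation.

We use the Karhunen–Loève expansion $\beta=\sum_n g_nf_n$ of Brownian motion. Here the $g_n$ are independent standard Gaussian variables, and $(f_n)$ is an orthogonal basis of $L^2$. In particular, the law of (3.5) has full support in $(L^2)^M$.

**Lemma 4.1 (Roughness and areas).** *Almost surely, all controls of a randomized design are rough, and the numbers $a(\epsilon^m)$ are non-zero with pairwise irrational ratios.*

*Proof.* Fix an interval with rational endpoints. Suppose that, with positive probability, $\epsilon^m$ agrees almost everywhere on it with a function of bounded variation. Then the same holds for the difference of two independent copies of $\epsilon^m$. This is impossible, since that difference is a non-zero multiple of a Brownian motion.

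The second claim holds because the $a(\epsilon^m)$ are independent non-degenerate Gaussian variables. ∎

Let $\mathcal P$ be a finite-dimensional, second countable manifold, and consider a countable family of smooth maps $h:\mathcal P\times L^2\to\mathbb C$. We call $(p,\epsilon)$ a *simple zero* of the family if, for some member $h$, we have $h(p,\epsilon)=0$ and $\partial_\epsilon h(p,\epsilon):L^2\to\mathbb C$ is surjective.

**Lemma 4.2 (No common simple zeros).** *If $2M>\dim\mathcal P$, then for a randomized design there is almost surely no $p\in\mathcal P$ such that $(p,\epsilon^m)$ is a simple zero for all $m=1,\dots,M$.*

*Proof.* A surjective derivative $\partial_\epsilon h$ is bijective on the plane spanned by some two of the $f_n$. By countability, we can therefore fix, for each $m$, a member $h_m$ and such a plane $\Pi_m$. It suffices to consider the event that, for some $p$ and all $m$, we have $h_m(p,\epsilon^m)=0$ and $\partial_\epsilon h_m(p,\epsilon^m)$ is bijective on $\Pi_m$. Exhausting $\mathcal P$ by compact sets shows that this event is a countable union of closed sets, so it is measurable.

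Condition on the components of the $\epsilon^m$ orthogonal to $\Pi_m$. The remaining components form a vector $y\in\mathbb R^{2M}$ that has a density. By the implicit function theorem, the pairs $(p,y)$ satisfying the conditions above form a submanifold of dimension $\dim\mathcal P<2M$. Its projection to $\mathbb R^{2M}$ has Lebesgue measure zero. ∎

To treat pairs of systems and linearized systems at once, we let the dipole entries belong to a finite-dimensional commutative real algebra $R$ with unit. Put $R_{\mathbb C}:=R\otimes\mathbb C$. For a symmetric matrix $\theta$ with entries in $R$, let $z=z(\theta,\epsilon)\in R_{\mathbb C}^N$ be the value at time $T$ of the solution to (3.1) with $\theta$ in place of $\mu$. It depends smoothly on $(\theta,\epsilon)$.

For $j\neq k$ and $\zeta\in\mathbb C$, define

$$X_{jk}(\zeta):=\zeta e_je_k^\top-\bar\zeta e_ke_j^\top .$$

The next lemma combines two known ideas: generic controls are non-singular [13], and non-degenerate transitions can be separated by commutators [1]. We prove the version that we need.

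**Lemma 4.3 (Variations at a rough control).** *For every $\theta$ there are real subspaces $\mathcal A_{jk}=\mathcal A_{kj}\subset R$, $j\ne k$, such that, for distinct $j,k,l$,*

$$\theta_{jk}\in\mathcal A_{jk},\qquad(\theta_{jj}-\theta_{kk})\mathcal A_{jk}\subset\mathcal A_{jk},\qquad\mathcal A_{jk}\mathcal A_{kl}\subset\mathcal A_{jl}, \tag{4.1}$$

*and such that the following holds. If $\epsilon$ is rough, then the range of $\partial_\epsilon z(\theta,\epsilon)$ contains $bX_{jk}(\zeta)z$ for all $b\in\mathcal A_{jk}$ and $\zeta\in\mathbb C$.*

*Proof.* Put $A=-iH$ and $B=-i\theta$. Let $\mathfrak l$ be the smallest real space of matrices that contains $B$ and is stable under commutators with $A$ and $B$. The matrices $X$ with $[X,\mathfrak l]\subset\mathfrak l$ form a Lie algebra containing $A$ and $B$, so $[\mathfrak l,\mathfrak l]\subset\mathfrak l$. Define

$$\mathcal A_{jk}:=\{b\in R:\ bX_{jk}(\zeta)\in\mathfrak l\text{ for all }\zeta\in\mathbb C\}.$$

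For every real polynomial $p$, the space $\mathfrak l$ contains

$$p(\operatorname{ad}_A)B=-i\sum_{j,k}p\big(-i(E_j-E_k)\big)\,\theta_{jk}\,e_je_k^\top .$$

By Assumption 3.1, the values of $p$ at $0$ and at the points $-i(E_j-E_k)$, $j\neq k$, can be prescribed subject only to $p(\bar s)=\overline{p(s)}$. Hence $\mathfrak l$ contains $-i\operatorname{diag}\theta$ and all $\theta_{jk}X_{jk}(\zeta)$. The other two claims in (4.1) follow from

$$[-i\operatorname{diag}\theta,X_{jk}(\zeta)]=(\theta_{jj}-\theta_{kk})X_{jk}(-i\zeta),\qquad[X_{jk}(\zeta),X_{kl}(1)]=X_{jl}(\zeta).$$

Now let $\epsilon$ be rough, let $U(t)$ be the propagator, and let $q$ be a real-linear functional that annihilates the range of $\partial_\epsilon z$. For a matrix $X$ set

$$s_X(t):=q\big(U(T)U(t)^{-1}XU(t)e_1\big).$$

These functions are absolutely continuous and satisfy $\dot s_X=s_{[X,A]}+\epsilon\, s_{[X,B]}$ almost everywhere. By Duhamel's formula, $\int_0^T\delta\epsilon\,s_B\,dt=0$ for all $\delta\epsilon\in L^2$. Thus $s_B\equiv0$.

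Suppose that $s_X\equiv0$. If $s_{[X,B]}$ were non-zero at some point, then $\epsilon$ would agree almost everywhere near that point with the absolutely continuous function $-s_{[X,A]}/s_{[X,B]}$. This contradicts roughness. Hence $s_{[X,B]}\equiv0$, and then $s_{[X,A]}\equiv0$.

It follows that $s_X\equiv0$ for all $X\in\mathfrak l$. Evaluation at $T$ gives $q(Xz)=0$. Since $q$ was arbitrary, $\mathfrak lz$ lies in the range of $\partial_\epsilon z$. ∎

A *walk* $\gamma$ is a finite sequence of vertices that starts at $2$ and in which consecutive vertices differ. It need not follow the edges of any graph. Each step $j\to k$ is declared either *plain*, with factor $\theta_{jk}$, or *marked*, with factor $\theta_{jk}(\theta_{jj}-\theta_{kk})$.

The weight $\theta_\gamma$ is the product of these factors, and the walk $\emptyset$ with no steps has weight $1$. A walk is *closed* if it ends at $2$. Given a linear map $\lambda:R\to\mathbb R$, extended complex-linearly, we set

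$$h_\gamma(\theta,\epsilon):=\lambda\big(\theta_\gamma\,z_k(\theta,\epsilon)\big),\qquad k=\text{the last vertex of }\gamma. \tag{4.2}$$

**Lemma 4.4 (Zeros are simple or total).** *Let $\epsilon$ be rough and $h_\emptyset(\theta,\epsilon)=0$. Then $(\theta,\epsilon)$ is a simple zero of the family $(h_\gamma)$, or else $h_\gamma(\theta,\epsilon)=0$ for every walk $\gamma$.*

*Proof.* Let $\gamma$ be a shortest walk with $h_\gamma(\theta,\epsilon)\ne0$, if there is one. It consists of a walk $\gamma'$ followed by a step $j\to k$, whose factor $b$ lies in $\mathcal A_{jk}$ by (4.1). By minimality, $h_{\gamma'}(\theta,\epsilon)=0$.

For every $\zeta\in\mathbb C$, Lemma 4.3 provides a variation of $\epsilon$ with $\delta z=bX_{jk}(\zeta)z$. Then $\delta z_j=\zeta bz_k$, and therefore $\delta h_{\gamma'}=\zeta h_\gamma(\theta,\epsilon)$. Thus $\partial_\epsilon h_{\gamma'}$ is surjective. ∎

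### 4.2. Global identification

We use three instances of (4.2).

- **Single system.** Take $R=\mathbb R$, $\theta=\mu$ and $\lambda=\mathrm{id}$. Then $h_\emptyset=\varphi(\mu,\epsilon)$.
- **Pair of systems.** Take $R=\mathbb R\times\mathbb R$, $\theta=(\mu,\mu')$ and $\lambda(b,b')=b-b'$. Then $h_\emptyset=\varphi(\mu,\epsilon)-\varphi(\mu',\epsilon)$.
- **Linearized system.** Take $R=\mathbb R[\eta]/(\eta^2)$, $\theta=\mu+\eta\nu$ and $\lambda(b+\eta b')=b'$. Then $h_\emptyset=\partial_\mu\varphi(\mu,\epsilon)\nu$.

If $\mu$ is linked, the unit vector $\psi_T(\mu,\epsilon)$ is supported in the component of $2$. Hence some member of the single-system family does not vanish, and Lemma 4.4 gives

$$\mu\text{ linked},\ \ \epsilon\text{ rough},\ \ \varphi(\mu,\epsilon)=0\quad\Longrightarrow\quad(\mu,\epsilon)\text{ is a simple zero of that family}. \tag{4.3}$$

We can now answer the first question.

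**Theorem 4.5 ($K$ randomized controls suffice).** *Under Assumption 3.1, consider a randomized design with $M$ controls.*

1. *If $M\ge K$, then almost surely the following holds for all $\mu,\mu'\in\mathrm{Sym}(N)$: if $F(\mu)=F(\mu')$, then $\mu\sim\mu'$. In particular, the design is complete.*
2. *If $M\ge K$, then the design is almost surely regular.*
3. *If $M\ge K/2$ and $\mu^\star$ is a fixed connected operator, then $F'(\mu^\star)$ is almost surely injective.*

*Proof.* We discard the null event of Lemma 4.1.

*Claim 1.* We apply Lemma 4.2 in two ways and discard the resulting null events:

- (a) to $\mathcal P=\mathrm{Sym}_0(N)\times\mathrm{Sym}(N)$, of dimension $2K-1<2M$, with the union of the single-system family for $\mu$ and the pair family for $(\mu,\mu')$;
- (b) to $\mathcal P=\mathrm{Sym}(N)$ with the single-system family, for each choice of $M-1$ of the controls. This is possible because $2(M-1)>K$.

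Let $F(\mu)=F(\mu')$. If neither matrix is linked, then $\mu\sim\mu'$. Otherwise we may assume that $\mu$ is linked. Subtracting the same multiple of $I$ from both matrices affects neither the relation $\sim$ nor, by (3.4), the equality of the data. So we may also assume that $\operatorname{tr}\mu=0$.

By (a), there is an $m$ for which $((\mu,\mu'),\epsilon^m)$ is not a simple zero. Then $\varphi(\mu,\epsilon^m)\neq0$ by (4.3), and all members of the pair family vanish by Lemma 4.4. For a closed walk $\gamma$, the corresponding member equals $(\mu_\gamma-\mu'_\gamma)\varphi(\mu,\epsilon^m)$. Therefore

$$\mu_\gamma=\mu'_\gamma\qquad\text{for all closed walks }\gamma. \tag{4.4}$$

If $\pi$ is a walk with plain steps, then (4.4), applied to $\pi$ followed by its reverse, gives $\mu_\pi^2=(\mu'_\pi)^2$. Hence the vertex $2$ has the same component $C$ in both graphs. For each $k\in C$, choose such a walk $\pi_k$ ending at $k$ with $\mu_{\pi_k}\ne0$, taking $\pi_2=\emptyset$. Put $d_k:=\mu'_{\pi_k}/\mu_{\pi_k}\in\{\pm1\}$.

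For distinct $j,k\in C$, apply (4.4) to the walk formed by $\pi_j$, a step $j\to k$, and the reverse of $\pi_k$. A plain step gives $\mu'_{jk}=d_jd_k\mu_{jk}$. A marked step then gives $\mu'_{jj}-\mu_{jj}=\mu'_{kk}-\mu_{kk}$ whenever $\mu_{jk}\ne0$. Since $C$ is connected, we obtain

$$\mu'=D\mu D+\tau I\quad\text{on }C\times C$$

for some $\tau\in\mathbb R$ and a sign matrix $D$ with $d_2=1$. By (3.4),

$$\big(1-d_1e^{-i\tau a(\epsilon^l)}\big)\,\varphi(\mu,\epsilon^l)=0,\qquad l=1,\dots,M. \tag{4.5}$$

Suppose that $\tau\neq0$. The first factor can vanish only if $\tau a(\epsilon^l)\in\pi\mathbb Z$, and by Lemma 4.1 this happens for at most one $l$. Thus $\varphi(\mu,\epsilon^l)=0$ for $M-1$ indices, which contradicts (4.3) and (b).

Hence $\tau=0$. Now (4.5) with $l=m$ gives $d_1=1$, and so $\mu\sim\mu'$.

*Claim 2.* Apply Lemma 4.2 to $\mathcal P=\{(\mu,\nu):\|\nu\|_F=1\}$, of dimension $2K-1$, with the union of the single-system and linearized families. Suppose that $\mu$ is connected, $\|\nu\|_F=1$ and $F'(\mu)\nu=0$.

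As before, there is an $m$ for which $\varphi(\mu,\epsilon^m)\ne0$ and all members of the linearized family vanish. For this $m$ we have $z_2=\varphi(\mu,\epsilon^m)$, so $\lambda(\theta_\gamma)=0$ for every closed walk. In other words, $\theta_\gamma\in\mathbb R$.

Choose the walks $\pi_k$ as above and write $\theta_{\pi_k}=b+\eta b'$, where $b\ne0$. Its square $b^2+2\eta bb'$ is real, so $b'=0$. The closed walks used in the proof of Claim 1 now show that $\theta_{jk}$ and $\theta_{jk}(\theta_{jj}-\theta_{kk})$ are real for all $j\ne k$.

Thus $\nu$ is diagonal, and $\nu_{jj}=\nu_{kk}$ along every edge of the graph of $\mu$. Hence $\nu=\tau I$ with $\tau\neq0$. But then (3.4) gives

$$\partial_\mu\varphi(\mu,\epsilon^m)\nu=-i\tau a(\epsilon^m)\varphi(\mu,\epsilon^m)\neq0,$$

a contradiction.

*Claim 3.* Repeat the last argument with $\mu=\mu^\star$ fixed. Now $\mathcal P$ is the unit sphere, of dimension $K-1<2M$. ∎

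**Corollary 4.6 (Solutions of the min-max problem).** *We have $\varphi(\mu,\cdot)=\varphi(\mu',\cdot)$ if and only if $\mu\sim\mu'$. In particular, two connected operators have the same response to all controls if and only if they are conjugate under $G$.*

*Proof.* One direction was noted in Section 3. For the other, use any design with the property in Claim 1. ∎

## 5. Lower bounds on the number of controls

By Claim 3 of Theorem 4.5, the count $\lceil K/2\rceil$ is attained at each single connected operator. We now show that about twice as many controls are needed to serve all of them at once.

### 5.1. A lower bound for arbitrary designs

For $k\geq2$, let $c_k(\mu):=(\mu_{1k},\dots,\mu_{k-1,k})\in\mathbb R^{k-1}$. The obstruction appears on the compact set

$$Y:=\{\mu\in\mathrm{Sym}(N):\ \operatorname{diag}\mu=0,\ \ \mu_{12}=1,\ \ \|c_k(\mu)\|_2=1\text{ for }k=3,\dots,N\}.$$

This is a product of spheres $S^1\times S^2\times\dots\times S^{N-2}$, and it is invariant under $G$.

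**Lemma 5.1 (Operators near $Y$).** *Let $\mu\in Y$ and $\nu\in\mathrm{Sym}(N)$ with $\|\nu\|_F=r\le1$. Then $\mu+\nu$ and $\mu-\nu$ are connected, and*

$$\min_{D\text{ sign matrix}}\|D(\mu+\nu)D-(\mu-\nu)\|_F=2r .$$

*Moreover, $G$ acts freely on $Y$.*

*Proof.* Since $\|c_k(\nu)\|_2\le r/\sqrt2<1$, the vectors $c_k(\mu\pm\nu)$ are non-zero. Every vertex $k\ge2$ is thus joined to a smaller one, and both graphs are connected.

For $D=\pm I$ the norm equals $2r$. Otherwise normalize $d_1=1$, and let $k$ be the first index with $d_k=-1$. Conjugation by $D$ changes the sign of $c_k$, so

$$c_k\big(D(\mu+\nu)D-(\mu-\nu)\big)=-2c_k(\mu).$$

The norm is then at least $2\sqrt2$. Taking $\nu=0$ shows that the action is free. ∎

The quotient $Z:=Y/G$ is therefore a closed manifold. Let $L_k$ be the real line bundle over $Z$ associated with the character $D\mapsto d_k$, and put $x_k:=w_1(L_k)$. Note that $x_1=x_2=0$.

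Besides the basic properties of Stiefel–Whitney classes, we use the projective bundle theorem [8, Chapter 17]. Let $\xi$ be a real vector bundle of rank $n$ over a compact manifold, and let $t$ be the first Stiefel–Whitney class of the tautological line bundle over $\mathbb P(\xi)$. Then $H^*(\mathbb P(\xi))$ is a free module over the cohomology of the base, with basis $1,t,\dots,t^{n-1}$, and

$$\sum_{j=0}^nw_j(\xi)\,t^{n-j}=0. \tag{5.1}$$

**Lemma 5.2 (Cohomology of the quotient).** *We have*

$$H^*(Z)=\mathbb F_2[x_3,\dots,x_N]/(q_3,\dots,q_N),\qquad q_k:=x_k^2\prod_{3\le j<k}(x_j+x_k).$$

*Proof.* Let $Z_k$ be the space of unit columns $(c_3,\dots,c_k)$ modulo the signs $d_3,\dots,d_k$. Thus $Z_2$ is a point and $Z_N=Z$.

The $j$-th entry of $c_k$ is multiplied by $d_jd_k$, and $d_k$ does not act on the earlier columns. Dividing first by $d_k$ and then by the other signs gives

$$Z_k=\mathbb P(L_1\oplus\dots\oplus L_{k-1})\longrightarrow Z_{k-1}.$$

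The equivariant map $s\mapsto s\,c_k$ identifies $L_k$ with the tautological line bundle. Relation (5.1) therefore reads $\prod_{j<k}(x_j+x_k)=0$, which is $q_k=0$. The claim follows by induction on $k$. ∎

Let $V\subset\mathrm{Sym}(N)$ be a linear subspace containing all matrices with zero diagonal. Then $G$ acts on $V$, and we can form the vector bundle $\xi:=(Y\times V)/G$ over $Z$. It is the direct sum of a trivial bundle and the line bundles $L_j\otimes L_k$, $j<k$. Consequently

$$w(\xi)=u^2v,\qquad u:=\prod_{k=3}^N(1+x_k),\qquad v:=\prod_{3\le j<k\le N}(1+x_j+x_k).$$

The dual classes $\overline w_j(\xi)$ are the homogeneous components of $1/w(\xi)$. Set

$$\kappa:=\tfrac12(N-2)(N-3).$$

The next lemma is the main step.

**Lemma 5.3 (A non-vanishing dual class).** *For every $N\ge3$, we have $\overline w_\kappa(\xi)\neq0$.*

*Proof.* We construct a linear functional on power series that depends only on the component of degree $\kappa$, vanishes on the ideal $(q_3,\dots,q_N)$, and takes the value $1$ at $1/(u^2v)$.

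*The functional.* Write $x_k=s_ks_{k+1}\cdots s_N$ and work in the ring

$$\mathcal S:=\mathbb F_2[[s_3,\dots,s_N]]\,[(s_3\cdots s_N)^{-1}],$$

which contains $\mathbb F_2[[x_3,\dots,x_N]]$. The substitution is invertible on Laurent monomials, so every element of $\mathcal S$ is a formal sum $\sum_\alpha f_\alpha x^\alpha$ with $\alpha\in\mathbb Z^{N-2}$. Let $\operatorname{CT}$ denote the constant term $f_0$.

For $j<k$, the element $x_j+x_k$ is invertible in $\mathcal S$, with

$$(x_j+x_k)^{-1}=\sum_{n\ge0}x_j^n\,x_k^{-n-1}. \tag{5.2}$$

Define

$$\Delta:=\prod_{3\le j<k\le N}(x_j+x_k),\qquad\ell(f):=\operatorname{CT}(f/\Delta).$$

All monomials of $1/\Delta$ have total degree $-\kappa$. Hence $\ell(f)$ depends only on the component of $f$ of degree $\kappa$.

In $q_k/\Delta$, the factors $x_j+x_k$ with $j<k$ cancel. By (5.2), the inverses of the remaining factors contain only non-negative powers of $x_k$. So $x_k$ has exponent at least $2$ in every monomial of $q_k/\Delta$. It follows that $\ell(fq_k)=0$ for every polynomial $f$.

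*Its value.* We use the Cartier operator, which extracts the even exponents:

$$\mathcal E\Big(\sum_\alpha f_\alpha x^\alpha\Big):=\sum_\alpha f_{2\alpha}x^\alpha .$$

It maps $\mathcal S$ to itself and preserves constant terms. Squaring doubles all exponents in characteristic two, so $\mathcal E(g^2f)=g\,\mathcal E(f)$.

Put $y_k:=x_k+x_k^2$. Since $y_j+y_k=(x_j+x_k)(1+x_j+x_k)$, the product $v\Delta$ is the Vandermonde determinant

$$v\Delta=\det\big(y_k^{\,n}\big)_{3\le k\le N,\ 0\le n\le N-3}.$$

The polynomial $(x+x^2)^n$ is monic of degree $2n$, so $p_n:=\mathcal E\big((x+x^2)^n\big)$ is monic of degree $n$. Different rows of the determinant involve different variables. Therefore

$$\mathcal E(v\Delta)=\det\big(p_n(x_k)\big)=\det\big(x_k^n\big)=\Delta .$$

We conclude that

$$\mathcal E\Big(\frac1{u^2v\Delta}\Big)=\mathcal E\Big(\frac{v\Delta}{(uv\Delta)^2}\Big)=\frac{\Delta}{uv\Delta}=\frac1{uv}.$$

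The right-hand side is an ordinary power series with constant term $1$. Hence $\ell\big(1/(u^2v)\big)=1$, and the claim follows from Lemma 5.2. ∎

The passage from a dual class to a coincidence of measurements is a standard parametrized Borsuk–Ulam argument; see [6].

**Theorem 5.4 (Sign-invariant measurements).** *Let $V\subset\mathrm{Sym}(N)$ be a subspace containing all matrices with zero diagonal. Let $\Phi:V\to\mathbb R^d$ be continuous and invariant under conjugation by $G$, and assume that $d<\dim V+\kappa$.*

1. *For every $r\in(0,1]$ there are $\mu\in Y$ and $\nu\in V$ with $\|\nu\|_F=r$ and $\Phi(\mu+\nu)=\Phi(\mu-\nu)$.*
2. *If $\Phi$ is continuously differentiable, then $\Phi'(\mu)$ has a non-trivial kernel at some $\mu\in Y$.*

*Proof.* Let $n=\dim V$. Let $L$ be the tautological line bundle over $\mathbb P(\xi)$, and put $t=w_1(L)$. Denote by $b_l\in H^*(Z)$ the coefficient of $t^{n-1}$ when $t^{n-1+l}$ is written in the basis $1,\dots,t^{n-1}$. Then $b_0=1$, and $b_l=0$ for $-n<l<0$.

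For $l\ge1$, multiplying (5.1) by $t^{l-1}$ gives $\sum_jw_j(\xi)b_{l-j}=0$. Hence $b_l=\overline w_l(\xi)$. By Lemma 5.3, $t^{n-1+\kappa}\ne0$. Since $d\le n-1+\kappa$, also $t^d\neq0$.

For $\mu\in Y$ and a unit vector $\nu\in V$, consider

$$f(\mu,\nu):=\Phi(\mu+r\nu)-\Phi(\mu-r\nu)\qquad\text{or}\qquad f(\mu,\nu):=\Phi'(\mu)\nu .$$

In both cases $f$ is continuous, odd in $\nu$, and invariant under the simultaneous action of $G$. Thus $(f_1\nu,\dots,f_d\nu)$ defines a section of $L^{\oplus d}$. Since $w_d(L^{\oplus d})=t^d\ne0$, this section has a zero. ∎

We can now answer the second question of Section 3.

**Theorem 5.5 (Lower bound for every design).** *Under Assumption 3.1, every complete design and every regular design has*

$$M\ \ge\ \frac{N^2-2N+3}{2}\ =\ K-\frac32(N-1)$$

*controls. More precisely, every design with fewer controls has both of the following defects.*

1. *There are two connected operators, of Frobenius norm at most $\sqrt{2N-2}+1$ and at distance $2$ modulo sign conjugation, that produce identical data.*
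2. *There is a connected $\mu^\star\in Y$ at which the Hessian of (3.2) is singular.*

*Proof.* We have $K+\kappa=N^2-2N+3$. If $2M<K+\kappa$, apply Theorem 5.4 with $V=\mathrm{Sym}(N)$, $\Phi=F$, $d=2M$ and $r=1$. Every $\mu\in Y$ has norm $\sqrt{2N-2}$, so Lemma 5.1 gives both defects.

By Corollary 4.6, some control distinguishes the two operators of the first defect. Hence the design is not complete. By the second defect, it is not regular. ∎

Theorems 4.5 and 5.5 together prove (1.1), for complete designs and for regular designs. The lower bound exceeds $\lceil K/2\rceil$ for every $N\ge4$, as illustrated in Table 1.

| $N$ | 3 | 4 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| Counting equations, $\lceil K/2\rceil$ | 3 | 5 | 8 | 28 | 105 | 2525 |
| Necessary, Theorem 5.5 | 3 | 6 | 9 | 42 | 182 | 4902 |
| Sufficient, Theorem 4.5 | 6 | 10 | 15 | 55 | 210 | 5050 |

*Table 1. Bounds on the number of controls in a complete or regular design.*

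**Remark 5.6 (Scope of the lower bound).** The bound does not depend on the duration or strength of the fields, or on the method that computes them. In particular, it applies to the controls of an OGR run that is stopped early. The first defect also affects every online method: its error modulo signs is at least $1$ for one of the two operators.

On the other hand, this is a worst-case statement, and it uses the sign symmetry. It does not apply to general superpositions $\psi_0,\psi_1$. Nor does it apply if the couplings along a spanning tree are known in advance to be positive.

**Remark 5.7 (Population measurements).** The populations $|[\psi_T]_j|^2$ are also invariant under $G$, so Theorem 5.4 applies to them. Suppose that we require a positive definite Hessian at all connected operators in $V$.

- If all populations are measured at time $T$ and $V=\mathrm{Sym}_0(N)$, each experiment gives at most $N-1$ independent numbers. Since $\dim V+\kappa=(N-1)^2+1$, at least $N$ experiments are needed. Counting equations gives only $(N+2)/2$.
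- If one population is measured and $V$ consists of the matrices with zero diagonal, at least $N^2-3N+3$ experiments are needed for $N(N-1)/2$ unknowns. This is the measurement model of [11], without prior knowledge of which couplings vanish.

### 5.2. The exact threshold for randomized designs

Theorem 5.5 leaves room for specially chosen designs with slightly fewer than $K$ controls. In the almost sure completeness statement of Theorem 4.5, however, not even one control can be saved.

**Theorem 5.8 (Exact threshold).** *Under Assumption 3.1, for every $M<K$ there is a non-empty open subset of $(L^2)^M$ that contains no complete design. Consequently, a randomized design is almost surely complete if and only if $M\geq K$.*

*Proof.* Removing controls preserves incompleteness, and coordinate projections are open. So it suffices to treat $M=K-1$. We construct a coincidence of data that survives perturbation of the controls.

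*A first coincidence.* Let $O$ be an open ball in $\mathrm{Sym}_0(N)$ on which all off-diagonal entries are positive. Distinct elements of $O$ are connected and not conjugate under $G$. By Corollary 4.6, the map $F$ of a complete design is injective on $O$.

Choose a rough control $\epsilon_0$ so small that $[\psi_T(\cdot,\epsilon_0)]_1$ has no zero in $O$. Since $\dim O=K-1>2$, invariance of domain gives $\mu\ne\mu'$ in $O$ with $\varphi(\mu,\epsilon_0)=\varphi(\mu',\epsilon_0)$.

*The derivatives can be varied freely.* Let $R$ be the algebra of smooth real functions on $O$, modulo those that vanish together with their first derivatives at both $\mu$ and $\mu'$. Let $\theta_{jk}\in R$ be the class of the $(j,k)$ coordinate function. Then $z(\theta,\epsilon)$ is the class of $\psi_T(\cdot,\epsilon)$. The elements $\theta_{jk}$, $j\ne k$, and $z_1(\theta,\epsilon_0)$ are invertible.

For distinct $j,k,l$, (4.1) gives $\theta_{kl}\mathcal A_{jk}\subset\mathcal A_{jl}$ and $\theta_{kl}\mathcal A_{jl}\subset\mathcal A_{jk}$. Comparing dimensions shows that both inclusions are equalities. Hence all the spaces $\mathcal A_{jk}$ are multiples of one another by invertible elements, and the unital subalgebra

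$$R_0:=\{b\in R:\ b\mathcal A_{jk}\subset\mathcal A_{jk}\}$$

does not depend on $j,k$. By the two equalities, it contains all $\theta_{kl}^2$, $k\ne l$. By (4.1), it contains all $\theta_{jj}-\theta_{kk}$.

The squares of the entries above the diagonal, together with the differences between the first $N-1$ diagonal entries and the last one, form a coordinate system on $O$. A polynomial in these coordinates can have arbitrary values and gradients at two distinct points. Thus $R_0=R$. Since $\mathcal A_{21}$ contains the invertible element $\theta_{21}$, we obtain $\mathcal A_{21}=R$.

By Lemma 4.3, the range of $\partial_\epsilon z_2(\theta,\epsilon_0)$ contains $\zeta bz_1$ for all $b\in R$ and $\zeta\in\mathbb C$. This range is therefore all of $R_{\mathbb C}$, and the image of $\epsilon\mapsto z_2(\theta,\epsilon)$ contains a neighborhood of $z_2(\theta,\epsilon_0)$.

In particular, we can keep $\varphi(\mu,\epsilon)=\varphi(\mu',\epsilon)$ while the map

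$$Q_\epsilon(\nu,\nu'):=\partial_\mu\varphi(\mu,\epsilon)\nu-\partial_\mu\varphi(\mu',\epsilon)\nu'$$

takes any value in a non-empty open set of real-linear maps $\mathrm{Sym}_0(N)^2\to\mathbb C$.

*A stable coincidence.* Both $\mathrm{Sym}_0(N)^2$ and $\mathbb C^{K-1}$ have real dimension $2K-2$, and invertible matrices are dense. We can thus choose such controls $\epsilon^1,\dots,\epsilon^{K-1}$ with $(Q_{\epsilon^1},\dots,Q_{\epsilon^{K-1}})$ invertible. For this design, $(\mu,\mu')$ is a non-degenerate zero of

$$O\times O\to\mathbb C^{K-1},\qquad(\tilde\mu,\tilde\mu')\mapsto F(\tilde\mu)-F(\tilde\mu').$$

By the implicit function theorem, for every nearby design this map has a zero near $(\mu,\mu')$, and hence one with $\tilde\mu\neq\tilde\mu'$. None of these designs is complete.

The last claim of the theorem follows from Theorem 4.5 and the full support of the law of (3.5). ∎

## 6. Conclusions

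Under Assumption 3.1, the number $K$ of controls used by the greedy reconstruction strategy is asymptotically optimal for guarantees that cover every dipole operator. Any $K$ controls become complete and regular almost surely after an arbitrarily small Brownian perturbation, and no design with fewer than $K-\frac32(N-1)$ controls has either property. The savings observed for linear systems in [3] therefore do not extend to such guarantees for the Hamiltonian problem.

For almost sure completeness of randomized designs, the threshold is exactly $K$. For optimally chosen designs, a gap of at most $\frac32(N-1)$ controls remains between our bounds. Our results do not show that the unperturbed greedy controls are complete, and they do not address the conditioning or the non-global minima of the online problem.
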